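\documentclass[a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\FC}{\mathrm{FC}}

\title{Frankl's Conjecture: Uniform FC-families with Sets of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  A family of sets is an FC-family if, in every union-closed family
  containing it, one of its elements lies in at least half of the
  sets. Let $\FC(k,n)$ be the least number of $k$-element subsets of an
  $n$-element set that always form an FC-family. For all $n\ge k\ge4$
  we decide whether this number exists, and we prove that if it does,
  then
  $\frac12\binom{n-2}{k-2}<\FC(k,n)<4\binom{n-2}{k-2}$.
  Both constants are best possible. The first is asymptotically
  attained whenever $k=o(n)$. The second is attained, as $k\to\infty$,
  at the least $n$ for which $\FC(k,n)$ exists, which is
  $2k-(1+o(1))\sqrt{2k\ln k}$. In an explicit window starting at this
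  value, $\FC(k,n)\sim2^{n+1}/n$. We also show that every family of at
  least $2^n/3$ subsets of an $n$-element set, $n\ge2$, is an
  FC-family.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Frankl's conjecture asserts that a finite union-closed family with a
nonempty member has an element that belongs to at least half of its
sets. Gilmer \cite{gilmer} proved this with a smaller positive constant
in place of one half. The constant one half can often be obtained from
a small part of the family, such as a member with one or two elements.
Subfamilies that are sufficient for this purpose are called
FC-families.

In this paper we ask how many $k$-element subsets of an $n$-element set
are needed to guarantee an FC-family. This number is denoted by
$\FC(k,n)$. It need not exist, since for $k$ close to $n$ even the
family of all $k$-element subsets is not an FC-family. The main theorem
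of Mari\'c, \v Zivkovi\'c and Vu\v ckovi\'c \cite{mzv} covers $k=1$ and
$k=2$ and gives $\FC(3,5)\le3$, $\FC(3,6)\le4$ and $\FC(3,7)\le4$. We
prove a theorem of the same kind for all $n\ge k\ge4$.

\paragraph{Related work.}
Poonen \cite{poonen} characterized FC-families by weight functions. Gao
and Yu \cite{gaoyu} showed that $\FC(k,n)$ exists for $n\ge2k-2$.
Morris \cite{morris} introduced the notation $\FC(k,n)$ and, for fixed
$k$, gave a lower bound of order $n^{k-2}$, which he conjectured to be
the true order. Continuing the work of Vaughan \cite{vaughan} and using
exact integer programming, Pulaj \cite{pulaj3} proved that
$\FC(3,n)=\lfloor n/2\rfloor+1$ for $n\ge4$. All FC-families on six
elements are classified in \cite{mvz}. Pulaj and Wood \cite{pw}
computed $\FC(4,7)$, $\FC(4,8)$, $\FC(5,7)$ and $\FC(6,8)$, decided
existence for $n\le10$, and derived upper bounds of order $n^k$ for
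$k=4,5,6$.

Balla, Bollob\'as and Eccles \cite{bbe} proved Frankl's conjecture for
families with at least $\frac23 2^n$ sets on $n$ elements. Karpas
\cite{karpas} lowered the constant to slightly less than $\frac12$.

\smallskip

Our contribution (Theorem \ref{thm:main}) is to allow $k$ to grow with
$n$ at any rate. For $k\ge4$ we determine all pairs for which
$\FC(k,n)$ exists, and show that over these pairs the ratio
$\FC(k,n)/\binom{n-2}{k-2}$ has infimum $\frac12$ and supremum $4$. We
find the asymptotic value of $\FC(k,n)$ at both ends of the range: for
$k=o(n)$, and in a window next to the existence threshold. Between them
our asymptotic bounds differ by a factor less than two. The method also
gives Frankl's conjecture for families with at least $\frac13 2^n$
sets, $n\ge2$.

\paragraph{Background and notation.}
All sets are finite and $[n]=\{1,\dots,n\}$. We write $S+j$ and $S-j$
for $S\cup\{j\}$ and $S\setminus\{j\}$. The \emph{density} of
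$E\subseteq2^X$ is $\mu(E)=|E|/2^{|X|}$. Its \emph{layer} $E^{(r)}$
consists of its $r$-element members, and the density of this layer is
$|E^{(r)}|/\binom{|X|}{r}$. A \emph{down-set} is closed under subsets
and an \emph{up-set} under supersets. The layer densities of an up-set
are nondecreasing, and those of a down-set are nonincreasing. In the
\emph{lexicographic order}, $S$ precedes $T$ if the least element of
their symmetric difference is in $S$. A \emph{segment} is an initial
segment of $2^{[m]}$ in this order; it is an up-set. A \emph{boundary
edge} of $E$ is a pair $(S,S+j)$ with exactly one end in $E$.

Three classical results are used.
\begin{description}
\item[Edge-isoperimetric theorem \cite{harper,hart}.] Among the
  subfamilies of $2^{[m]}$ of a given size, the segment has the fewest
  boundary edges. A nonempty $E$ has at least $|E|\log_2(1/\mu(E))$
  boundary edges.
\item[Kruskal--Katona theorem \cite{kruskal,katona}.] If each layer of
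  an up-set is replaced by equally many lexicographically first sets of
  the same size, the result is an up-set.
\item[Friedgut's theorem \cite{friedgut}.] For $a,\varepsilon>0$ there
  is a $c$ such that every $E\subseteq2^X$ with at most $a2^{|X|}$
  boundary edges differs in at most $\varepsilon2^{|X|}$ sets from a
  family whose membership depends on at most $c$ elements.
\end{description}

\paragraph{Outline.}
Section \ref{sec:frankl} expresses the FC property through boundaries
of down-sets. Section \ref{sec:boundary} describes down-sets with small
boundary. Section \ref{sec:uniform} applies this to uniform families,
and Section \ref{sec:fc} contains the main theorem. Open questions are
collected in Section \ref{sec:conclusions}.

\section{Frankl's Families}
\label{sec:frankl}

\subsection{Union Closed Families, Weights and Shares}
We use the terminology of \cite{mzv}, but require, as in
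\cite{poonen,morris}, that the frequent element belongs to a member of
the FC-family. Such a family is also an FC-family in the sense of
\cite{mzv}.

\begin{definition}
  A family $B$ is \emph{union closed for} a family $F$ if
  $S\cup A\in B$ for all $S\in B$ and $A\in B\cup F$. A family $F$ is
  an \emph{FC-family} if for every union-closed $F'\supseteq F$ some
  element of $\bigcup F$ is in at least half of the members of $F'$.
  Otherwise $F$ is \emph{non-FC}.

  A \emph{weight function} on $V$ is a function $w:V\to[0,\infty)$ that
  is not identically zero, and $w(S)=\sum_{j\in S}w(j)$. The
  \emph{share} of $B\subseteq2^V$ is $\sum_{S\in B}(2w(S)-w(V))$.
\end{definition}

Every subfamily of a non-FC family is non-FC. We need one direction of
Poonen's characterization.

\begin{theorem}[Poonen \cite{poonen}]
  \label{thm:poonen}
  If $F\subseteq2^V$ is an FC-family, then there is a weight function
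  on $V$ for which every $B\subseteq2^V$ that is union closed for $F$
  has a nonnegative share.
\end{theorem}
The theorem is usually stated for $V=\bigcup F$. For a larger $V$,
extend the weights by zero and group the members of $B$ by their part
outside $\bigcup F$.

\subsection{Boundaries and Slices}

\begin{definition}
  For $E\subseteq2^X$ and $j\in X$, let $\partial_jE$ be the number of
  $S\in E$ with $S+j\notin E$. For nonnegative $w$, put
  $\partial_wE=\sum_{j\in X}w(j)\partial_jE$, and write $\partial E$
  when all weights are $1$. For $Y\subseteq J\subseteq X$, the
  \emph{slice} of $E$ along $J$ at $Y$ is
  $\{S\subseteq X\setminus J: S\cup Y\in E\}$. The slices along a
  single element $j$ are denoted by $E^0$ (at $\emptyset$) and $E^1$
  (at $\{j\}$).
\end{definition}

Slices of a down-set are down-sets, and the slice at $\emptyset$
contains all the others. For a down-set $D\subseteq2^X$, the number
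$\partial D$ counts all boundary edges, and $\partial_jD=|D^0|-|D^1|$.
Hence
\begin{equation}
  \label{eq:down}
  \partial_wD=\sum_{S\in D}\bigl(w(X)-2w(S)\bigr).
\end{equation}

The next two lemmas extend an inequality from down-sets to other
families. The operations in their proofs are variants of the
compressions applied to union-closed families in \cite{reimer,bbe}.

\begin{lemma}
  \label{lem:arbitrary}
  Let $P\subseteq2^X$ be a down-set. If $\partial_wD\ge h|D|$ for all
  down-sets $D\subseteq P$, then $\partial_wE\ge h|E|$ for all
  $E\subseteq P$.
\end{lemma}
\begin{proof}
  Fix $j$. Let $E'$ and $E''$ be the families whose slices along $j$
  are $(E^0\cup E^1,E^1)$ and $(E^0,E^0\cap E^1)$. Both are contained
  in $P$. Both are closed under deleting $j$, and under deleting any
  element for which this was true of $E$. We have $|E'|+|E''|=2|E|$ and
  $\partial_jE'=\partial_jE''=\partial_jE$. For $l\ne j$, a comparison
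  on each pair $(S,S+l)$ gives
  \[
    \partial_l(E^0\cup E^1)+\partial_l(E^0\cap E^1)
    \le\partial_lE^0+\partial_lE^1 .
  \]
  So replacing $E$ by a suitable one of $E',E''$ does not increase
  $\partial_wE-h|E|$. After doing this for every $j$ we have a
  down-set, for which the quantity is nonnegative. \qed
\end{proof}

For a union-closed $K$ and a set $T$, let
$\theta_K(T)=2^{-|T\setminus S|}$, where $S$ is the largest member of
$K$ contained in $T$. If $T$ contains no member of $K$, let
$\theta_K(T)=0$.

\begin{lemma}
  \label{lem:theta}
  Let $K\subseteq2^X$ be union closed for $G\subseteq2^X$, and let $P$
  consist of the subsets of $X$ that contain no member of $G$. If
  $\partial_wD\ge h|D|$ for all down-sets $D\subseteq P$, then
  \[
    \Phi(K):=\sum_{l\in X}w(l)
    \sum_{T\in P,\ T+l\in K\setminus P}\theta_K(T)\ \ge\ h|K\cap P| .
  \]
\end{lemma}
\begin{proof}
  Fix $j\in X$, and call $R\in K$ \emph{loose} if $R+j\notin K$. Let
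  $K^+$ be obtained from $K$ by adding $R+j$ for all loose $R$, and
  $K^-$ by deleting all loose sets. Thus $K^+=K\cup\{S+j:S\in K\}$ and
  $K^-=\{S\in K:S+j\in K\}$. Both families are union closed for $G$.
  Both are closed under adding $j$, and under adding any element for
  which this was true of $K$.

  If $R$ is loose, there is no $A\in K\cup G$ with
  $j\in A\subseteq R+j$, as otherwise $R+j=R\cup A\in K$. In
  particular,
  \begin{equation}
    \label{eq:loose}
    R\in P\iff R+j\in P ,
  \end{equation}
  and therefore $|K^+\cap P|+|K^-\cap P|=2|K\cap P|$.

  Write $\theta,\theta^+,\theta^-$ for the functions belonging to
  $K,K^+,K^-$. Always $\theta^-\le\theta$. Let $j\notin T$; then
  $\theta^+(T)=\theta(T)$. If some member of $K$ inside $T+j$ contains
  $j$, then $\theta^+(T+j)=\theta(T+j)$. Otherwise
  \begin{equation}
    \label{eq:half}
    \theta(T+j)=\tfrac12\theta(T),\qquad \theta^+(T+j)=\theta(T),
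    \qquad \theta^-(T+j)=0 .
  \end{equation}
  Hence $\theta^++\theta^-\le2\theta$ everywhere.

  We claim that $\Phi(K^+)+\Phi(K^-)\le2\Phi(K)$. The terms of $\Phi$
  are indexed by boundary edges of $P$. If the upper end of an edge is
  in all or in none of $K,K^+,K^-$, its terms satisfy the inequality by
  the previous paragraph. Every other edge has upper end $R$ or $R+j$
  with $R$ loose. By (\ref{eq:loose}), $(R,R+j)$ is not a boundary edge
  of $P$. For $l\in R$ and $T=R-l$, consider the edges $e=(T,R)$ and
  $e'=(T+j,R+j)$ together. If $e'$ is a boundary edge of $P$, then so
  is $e$, by (\ref{eq:loose}). If $e$ is a boundary edge, it
  contributes $w(l)\theta(T)$ to each of $\Phi(K)$ and $\Phi(K^+)$, and
  nothing to $\Phi(K^-)$. The edge $e'$ can contribute only to
  $\Phi(K^+)$, and by (\ref{eq:half}) it contributes at most
  $w(l)\theta(T)$. This proves the claim.

  So replacing $K$ by a suitable one of $K^+,K^-$ does not increase
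  $\Phi(K)-h|K\cap P|$. After doing this for every $j$, the family $K$
  is an up-set. Then $\theta_K$ is its indicator function and
  $\Phi(K)=\partial_w(K\cap P)$, so Lemma \ref{lem:arbitrary} applies.
  \qed
\end{proof}

\subsection{FC Characterization by Free Down-sets}
Morris \cite{morris} tested Poonen's inequalities on one family for
each element $i$, namely the family generated by $F$ and the sets
avoiding $i$. Pulaj \cite{pulajcut} showed that these tests are not
sufficient. We use a larger collection of tests of the same form. The
resulting characterization is only a tool in this paper, but we prove
it in full.

\begin{definition}
  Let $F\subseteq2^V$ and $Z\subseteq V$. The \emph{link} of $Z$ is
  $F/Z=\{A\setminus Z:Z\subseteq A\in F\}$. A down-set
  $D\subseteq2^{V\setminus Z}$ is \emph{$Z$-free} if it is disjoint
  from $F/Z$. For $Z=\{i\}$ we write $F/i$ and $i$-free.

  An \emph{obstruction} for $F$ consists of a strictly positive weight
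  function $w$ and, for each $i\in V$, an $i$-free down-set $D_i$ with
  $\partial_wD_i<w(i)|D_i|$.
\end{definition}

\begin{theorem}
  \label{thm:criterion}
  For $F\subseteq2^V$, $V\ne\emptyset$, the following are equivalent:
  \begin{enumerate}
  \item[(a)] $F$ is an FC-family;
  \item[(b)] there is a weight function $w$ such that
    $\partial_wD\ge w(i)|D|$ for every $i\in V$ and every $i$-free
    down-set $D$;
  \item[(c)] $F$ has no obstruction.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (b)$\Rightarrow$(a). Let $B\subseteq2^V$ be union closed for $F$.
  Call $(Y,l)$ an \emph{entry} if $Y\notin B$ and $Y+l\in B$. The share
  of $B$ equals
  \begin{equation}
    \label{eq:share}
    \sum_{\text{entries }(Y,l)}w(l)\ -\ \sum_{i\in V}w(i)\partial_iB .
  \end{equation}
  Fix $i$. Put $X=V-i$, $K_i=\{S-i:S\in B\}$ and $G_i=(F\cup B)/i$, and
  let $P_i$ consist of the subsets of $X$ containing no member of
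  $G_i$. Then $K_i$ is union closed for $G_i$, and all down-sets in
  $P_i$ are $i$-free. A set $S\in K_i$ contains a member of $G_i$
  exactly when $S+i\in B$. Hence $|K_i\cap P_i|=\partial_iB$, and Lemma
  \ref{lem:theta} gives $w(i)\partial_iB\le\Phi(K_i)$.

  Consider a nonzero term $w(l)\theta_{K_i}(T)$ of $\Phi(K_i)$, and put
  $Y=T+i$. Then $(Y,l)$ is an entry. As $T\in P_i$, no member of $B$
  inside $Y$ contains $i$, so these members are exactly the members of
  $K_i$ inside $T$. Let $Y^\circ$ be the largest of them and let
  $t=|Y\setminus Y^\circ|$. Then $i\in Y\setminus Y^\circ$, and the
  term equals $2^{1-t}w(l)$. An entry $(Y,l)$ thus arises from at most
  $t$ elements $i$, and receives in total at most
  $t2^{1-t}w(l)\le w(l)$. So (\ref{eq:share}) is nonnegative.

  Now let $F'\supseteq F$ be union-closed, and group its members by
  their part outside $V$. The intersections with $V$ of the members of
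  one group form a family that is union closed for $F$. Adding the
  shares of these families shows that some element of positive weight
  is in at least half of the members of $F'$. If $i\notin\bigcup F$,
  then $2^{V-i}$ is $i$-free and so $w(i)=0$. Hence the element is in
  $\bigcup F$.

  \smallskip
  (a)$\Rightarrow$(c). Let $v$ be the weight function from Theorem
  \ref{thm:poonen}, and suppose that $w,(D_i)$ is an obstruction.
  Choose $i$ for which $t=v(i)/w(i)$ is largest. The family
  $2^V\setminus\{S+i:S\in D_i\}$ is union-closed and contains $F$. By
  (\ref{eq:down}), its share with respect to $v$ is
  \[
    \partial_vD_i-v(i)|D_i|\le t\bigl(\partial_wD_i-w(i)|D_i|\bigr)<0,
  \]
  a contradiction.

  \smallskip
  (c)$\Rightarrow$(b). If $\{i\}\in F$ for some $i$, take the indicator
  function of $i$. Otherwise, let $H(w)(i)$ be the minimum of
  $\partial_wD/|D|$ over nonempty $i$-free down-sets. The map $H$ is
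  continuous, monotone and positively homogeneous. The sequence given
  by $w_0=0$ and $w_{t+1}=1+H(w_t)$ is nondecreasing. If it were
  bounded, its limit would satisfy $w=1+H(w)$ and give an obstruction.
  So $w_t(V)\to\infty$. Since $w_t\le1+H(w_t)$, a limit point $w$ of
  $w_t/w_t(V)$ satisfies $w\le H(w)$, which is (b). \qed
\end{proof}

\begin{example}
  \label{ex:path}
  Let $F$ consist of $\{1,2,3\}$, $\{3,4,5\}$, $\{5,6,7\}$, $\{7,8,9\}$
  and $\{9,10,11\}$. Give the elements $1,\dots,11$ the weights
  \[ 6,\ 6,\ 12,\ 9,\ 15,\ 10,\ 15,\ 9,\ 12,\ 6,\ 6 . \]
  Let $\{i,x,y\}\in F$ and let $D$ be $i$-free. The slices of $D$ along
  all elements other than $x,y$ are down-sets in
  $\{\emptyset,\{x\},\{y\}\}$. As $w(x)$ and $w(y)$ differ by a factor
  of at most two, this gives
  $w(x)\partial_xD+w(y)\partial_yD\ge\frac13(w(x)+w(y))|D|$. For each
  $i$ the pairs in $F/i$ are disjoint and have total weight at least
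  $3w(i)$. So (b) holds and $F$ is an FC-family.
\end{example}

\section{Down-sets with small boundary}
\label{sec:boundary}

\subsection{Comparison with Segments}
For an up-set $U\subseteq2^{[m]}$ with complement $D$, put
\[
  \tau(U)=\sum_{S\in U}(2|S|-m+1)=\partial D+|U| .
\]
The second equality follows from (\ref{eq:down}).

\begin{definition}
  The up-set $U$ is \emph{thin} if $\tau(U)<2^m$, that is, if
  $\partial D<|D|$. By $\Lambda^*$ we denote the segment of all subsets
  of $[m]$ whose characteristic word begins with $(10)^{t-1}11$ for
  some $t\ge1$.
\end{definition}

The next lemma is a form of the calculation behind the constant
$\frac23$ in \cite{bbe}.

\begin{lemma}
  \label{lem:segment}
  A thin segment $\Lambda$ satisfies $\Lambda\subseteq\Lambda^*$ and
  $\tau(\Lambda)\ge3|\Lambda|$. Every thin up-set has density less than
  $\frac13$.
\end{lemma}
\begin{proof}
  We use induction on $m$. For $m\le1$ only the empty segment is thin.
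  Let $m\ge2$. If $\Lambda$ included all sets containing $1$, its
  complement $D$ would have $\partial_1D=|D|$, which is impossible. If
  all members of $\Lambda$ contain $\{1,2\}$, then each is on at least
  two boundary edges, and both claims hold. In the remaining case
  $\Lambda$ consists of all sets containing $\{1,2\}$ and the sets
  $S+1$, where $S$ ranges over a segment $\Lambda'$ on $\{3,\dots,m\}$.
  Then $|\Lambda|=2^{m-2}+|\Lambda'|$ and
  $\tau(\Lambda)=3\cdot2^{m-2}+\tau(\Lambda')$. So $\Lambda'$ is thin
  and the induction hypothesis applies.

  If $U$ is a thin up-set, the segment of the same size is thin by the
  edge-isoperimetric theorem. Hence $3|U|<2^m$. \qed
\end{proof}

\begin{lemma}
  \label{lem:cross}
  Let $U\subseteq2^{[m]}$ be a thin up-set and $r_0=\lceil m/2\rceil$.
  There is a thin segment $\Lambda$ such that the numbers
  $\Delta_j=|U^{(j)}|-|\Lambda^{(j)}|$ are nonpositive for $j\le r_0$,
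  are nonnegative for $j\ge r_0$, and satisfy
  \begin{equation}
    \label{eq:cross}
    3|\Lambda|+\sum_{j>r_0}(2j-m)\Delta_j<2^m .
  \end{equation}
\end{lemma}
\begin{proof}
  Only the sizes of the layers matter. By the Kruskal--Katona theorem
  we may assume that each layer of $U$ is lexicographically initial.
  Let $R$ be the last member of $U$ of size at most $r_0$, and let
  $\Lambda$ be the segment ending with $R$. If there is no such $R$,
  let $\Lambda$ be empty. Clearly $\Delta_j\le0$ for $j\le r_0$. If
  $S\in\Lambda$ and $|S|\ge r_0$, then the $|R|$ smallest elements of
  $S$ form a set that equals or precedes $R$. This set is in $U$, and
  hence so is $S$. Thus $\Delta_j\ge0$ for $j\ge r_0$.

  It follows that all terms of
  $\tau(U)-\tau(\Lambda)=\sum_j(2j-m+1)\Delta_j$ are nonnegative. So
  $\Lambda$ is thin, and (\ref{eq:cross}) follows from
  $\tau(\Lambda)\ge3|\Lambda|$. \qed
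\end{proof}

\subsection{Dense Slices}
Two further facts are needed when $n$ is much larger than $k$. The
second uses Friedgut's theorem in the manner of Dinur and Friedgut
\cite{df}.

\begin{lemma}
  \label{lem:kk}
  Let $L$ be a family of $r$-element subsets of $[m]$, $1\le r\le m$,
  and let $D$ be a down-set disjoint from $L$. Let $\delta$ be the
  density of the family of all sets of size less than $r$.
  \begin{enumerate}
  \item If $s\le r$ and $|L|\ge\binom{m-s}{r-s}$, then
    $\mu(D)\le1-2^{-s}+\delta$.
  \item If $s\le m$ and $|L|\ge s\binom{m-1}{r-1}$, then
    $\mu(D)\le2^{-s}+\delta$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Apply the Kruskal--Katona theorem to the complement of $D$. In the
  first case the resulting up-set includes all $r$-element sets that
  contain $[s]$, and hence all larger sets that do so. In the second
  case the same holds for the sets that meet $[s]$. \qed
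\end{proof}

\begin{lemma}
  \label{lem:junta}
  For each $a>0$ there is a $c(a)$ such that every down-set $D$ with
  $\partial D<a|D|$ has a slice at $\emptyset$ of density at least
  $\frac9{10}$ along some set of at most $c(a)$ elements.
\end{lemma}
\begin{proof}
  By the edge-isoperimetric theorem, $\mu(D)>2^{-a}$. Apply Friedgut's
  theorem with $\varepsilon=2^{-a}/9$, and let $J$ be the set on which
  the approximating family depends. If the slice along $J$ at
  $\emptyset$ had density less than $\frac9{10}$, then the density $d$
  of every slice along $J$ would satisfy $\min(d,1-d)\ge d/9$. The
  error of the approximation would be at least $\mu(D)/9>\varepsilon$.
  \qed
\end{proof}

\section{Uniform $nkm$-families}
\label{sec:uniform}

\begin{definition}
  A \emph{uniform $nkm$-family} consists of $m$ different $k$-element
  subsets of an $n$-element set. The least $m\le\binom nk$ for which
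  all uniform $nkm$-families are FC-families, if there is one, is
  $\FC(k,n)$. The largest $m$ for which some uniform $nkm$-family is
  non-FC is $g(k,n)$.
\end{definition}

Thus $\FC(k,n)=g(k,n)+1$ whenever $\FC(k,n)$ exists. From now on
$n\ge k\ge4$.

\subsection{Complete Families}
Put
\begin{equation}
  \label{eq:beta}
  \beta(k,n)=\frac{(k-1)\binom{n-1}{k-1}}{\sum_{j=0}^{k-2}\binom{n-1}{j}} .
\end{equation}
Let $P_{k,n}$ be the family of subsets of size at most $k-2$ of an
$(n-1)$-element set. Then $\beta(k,n)=\partial P_{k,n}/|P_{k,n}|$.

\begin{lemma}
  \label{lem:complete}
  The number $\FC(k,n)$ exists if and only if $\beta(k,n)\ge1$.
  Moreover, $\beta(k,n)$ is nondecreasing in $n$, and
  $\beta(k,2k-2)\ge1$.
\end{lemma}
\begin{proof}
  For a nonempty down-set $D\subseteq P_{k,n}$, the ratio
  $\partial D/|D|$ is the average of $n-1-2|S|$ over $S\in D$. Both
  $n-1-2j$ and the density of the layer $D^{(j)}$ are nonincreasing in
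  $j$. Chebyshev's sum inequality with the weights $\binom{n-1}j$,
  $j\le k-2$, gives
  \begin{equation}
    \label{eq:ball}
    \partial D\ge\beta(k,n)|D| .
  \end{equation}
  For the family of all $k$-element subsets of $[n]$, the $i$-free
  down-sets are the down-sets in $P_{k,n}$. If $\beta(k,n)\ge1$,
  constant weights satisfy Theorem \ref{thm:criterion}(b). Otherwise
  they form an obstruction with $D_i=P_{k,n}$.

  Monotonicity follows by applying (\ref{eq:ball}) to the two slices of
  $P_{k,n+1}$ along one element. For $n=2k-2$, every $S\in P_{k,n}$ has
  $n-1-2|S|\ge1$. \qed
\end{proof}

Let $n_0(k)$ be the least $n$ with $\beta(k,n)\ge1$.

\begin{example}
  Since $\beta(7,9)=168/219$ and $\beta(7,10)=504/382$, we have
  $n_0(7)=10$. This agrees with the computations in \cite{pw}.
\end{example}

\begin{lemma}
  \label{lem:beta}
  Let $k\to\infty$. Suppose that $n=n_0(k)$, or that $\beta(k,n)$ has a
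  finite positive limit. Then
  \[
    2k-n\sim\sqrt{2k\ln k},\qquad \mu(P_{k,n})\to1,\qquad
    \beta(k,n-1)\sim\beta(k,n).
  \]
  In particular, $\beta(k,n_0(k))\to1$.
\end{lemma}
\begin{proof}
  Fix $a>0$ and let $n'=2k-\lfloor a\sqrt{2k\ln k}\rfloor$. By
  concentration of the binomial distribution, $\mu(P_{k,n'})\to1$.
  Stirling's formula then gives
  \[
    \beta(k,n')=k^{1/2+o(1)}
    \exp\Bigl(-(1+o(1))\frac{(2k-n')^2}{2n'}\Bigr)
    =k^{(1-a^2)/2+o(1)} .
  \]
  This tends to infinity for $a<1$ and to zero for $a>1$, so the first
  claim follows by monotonicity. Consequently both $\mu(P_{k,n})$ and
  $\mu(P_{k,n-1})$ tend to $1$, and
  $\beta(k,n)/\beta(k,n-1)\sim\frac{n-1}{2(n-k)}\to1$. Finally,
  $\beta(k,n_0(k)-1)<1\le\beta(k,n_0(k))$. \qed
\end{proof}

\begin{definition}
  A sequence of pairs $(k,n)$ with $n\to\infty$ has \emph{type} $(p,b)$
  if $k/n\to p>0$ and $\beta(k,n)\to b\in[1,\infty]$. We write $q=1-p$
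  and $1/\infty=0$.
\end{definition}

Here $p\le\frac12$, since $\beta(k,n)\to0$ when $p>\frac12$. If $b$ is
finite, then $p=\frac12$. The pairs $(k,n-1)$ have the same type as the
pairs $(k,n)$. For finite $b$ this is Lemma \ref{lem:beta}, and for
$b=\infty$ it follows from
$\beta(k,n-1)\ge\frac{n-k}{n-1}\beta(k,n)$.

\subsection{Large Non-FC Families}
The first construction is the block construction of Morris
\cite[Theorem 12]{morris}. We check that it works for all $k$ and $n$.

\begin{lemma}
  \label{lem:blocks}
  It holds that $g(k,n)\ge\frac12\binom{n-2}{k-2}$. Along a sequence of
  type $(p,b)$,
  $g(k,n)\ge\bigl(\frac{p^2}{1+q^2}-o(1)\bigr)\binom nk$.
\end{lemma}
\begin{proof}
  Split $[n]$ into $\lfloor n/4\rfloor$ consecutive blocks of four
  elements, followed by at most three leftover elements. In each block
  $\{x,y,u,v\}$ mark the triples $\{x,y,u\}$ and $\{x,y,v\}$. Let $F$
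  consist of the $k$-element sets that contain a marked triple of the
  first block they meet.

  We assign weights block by block. If the earlier blocks have total
  weight $W$, choose $s>3W$ and give $x,y,u,v$ the weights
  $4s,4s,3s,3s$. For $i$ in this block, let $D_i$ consist of the sets
  $S$ that avoid the earlier blocks and for which $S+i$ contains no
  marked triple through $i$. It is an $i$-free down-set. The
  intersections of its members with the block are $\emptyset$, $\{y\}$,
  $\{u\}$, $\{v\}$, $\{u,v\}$ for $i=x$, and $\emptyset$, $\{x\}$,
  $\{y\}$ for $i=u$. Hence
  \[
    \frac{\partial_wD_x}{|D_x|}=W+\frac{18s}5<4s,\qquad
    \frac{\partial_wD_u}{|D_u|}=W+\frac{8s}3<3s,
  \]
  and symmetrically for $y$ and $v$. For a leftover element $i$, let
  $D_i$ consist of the sets avoiding all blocks, and let $w(i)$ exceed
  the total weight of the blocks. This is an obstruction, so $F$ is
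  non-FC. Its size is
  \[
    |F|=\sum_{t=1}^{\lfloor n/4\rfloor}
    \left[\binom{n-4t+1}{k-3}+\binom{n-4t}{k-3}\right].
  \]
  This sum takes the first two of every four terms of the nonincreasing
  sum
  $\binom{n-3}{k-3}+\binom{n-4}{k-3}+\dots+\binom1{k-3}=\binom{n-2}{k-2}$,
  which proves the first claim. For fixed $t$, the $t$-th summand
  divided by $\binom nk$ tends to $p^2(1-q^2)q^{4t-4}$. These limits
  add up to $p^2/(1+q^2)$. \qed
\end{proof}

Near the existence threshold there are denser examples.

\begin{lemma}
  \label{lem:window}
  Along a sequence of type $(p,b)$,
  $g(k,n)\ge(1/b-o(1))\binom nk$.
\end{lemma}
\begin{proof}
  We may assume that $b$ is finite. Fix $t$ and an up-set
  $G\subseteq2^{[t]}$ of density $\rho<1/b$. Segments show that $\rho$
  can be arbitrarily close to $1/b$. Let $F$ consist of the $k$-element
  sets $A\subseteq[n]$ with $A\cap[t]\in G$. Since $k/n\to\frac12$, we
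  have $|F|=(\rho+o(1))\binom nk$.

  Give weight $b+1$ to the elements of $[t]$ and weight $1$ to the
  others. For $i\in[t]$, let $D_i$ be the copy of $P_{k,n}$ on $[n]-i$.
  For $i\notin[t]$, let
  \[
    D_i=\{S\subseteq[n]-i:\ |S|\le k-2\ \text{ or }\ S\cap[t]\notin G\}.
  \]
  These are $i$-free down-sets. By Lemma \ref{lem:beta} they have
  density $1-o(1)$, so the directions in $[t]$ contribute $o(2^n)$ to
  $\partial_wD_i$. For $i\in[t]$ this gives
  $\partial_wD_i/|D_i|\le b+o(1)$. For $i\notin[t]$, a boundary edge in
  a direction outside $[t]$ ends in a $(k-1)$-element set whose
  intersection with $[t]$ is in $G$. There are at most
  $(\rho+o(1))(k-1)\binom{n-1}{k-1}$ such edges, so
  $\partial_wD_i/|D_i|\le\rho b+o(1)$. As $\rho b<1$, we have an
  obstruction for large $n$. \qed
\end{proof}

\subsection{Removing One Element}
Constant weights cannot satisfy Theorem \ref{thm:criterion}(b) for a
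non-FC family. Passing to the complement of the down-set that violates
the inequality, we obtain the following.

\begin{proposition}
  \label{prop:thin}
  If $F\subseteq2^V$ is non-FC and $V\ne\emptyset$, then for some
  $i\in V$ the link $F/i$ is contained in a thin up-set on $V-i$.
\end{proposition}

Let $d(k,n)$ be the largest size of the layer $U^{(k-1)}$ of a thin
up-set $U$ on $n-1$ elements. The members of $F$ that avoid $i$ form a
non-FC family, so
\begin{equation}
  \label{eq:rec}
  g(k,n)\le g(k,n-1)+d(k,n)\qquad(n>k).
\end{equation}
In the next two proofs $m=n-1$ and $r=k-1$.

\begin{lemma}
  \label{lem:explicit}
  If $n\ge2k-1$, then $d(k,n)\le\frac32\binom{n-3}{k-3}$.
\end{lemma}
\begin{proof}
  We have $m\ge2r$, so Lemmas \ref{lem:segment} and \ref{lem:cross}
  give
  \[
    d(k,n)\le|(\Lambda^*)^{(r)}|=\sum_{t=1}^{r-1}\binom{m-2t}{r-1-t} .
  \]
  The first term is $\binom{n-3}{k-3}$. Each term $\binom xy$ except
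  the last has $y\ge1$ and $x\ge2y+2\ge4$. The ratio of the next term
  to it is $\frac{y(x-y)}{x(x-1)}\le\frac{x}{4(x-1)}\le\frac13$. \qed
\end{proof}

\begin{lemma}
  \label{lem:dense}
  Along a sequence of type $(p,b)$,
  $g(k,n)\le(\alpha+o(1))\binom nk$, where
  $\alpha=\max\bigl\{\frac1b,\frac{p^2}{1-pq}\bigr\}$.
\end{lemma}
\begin{proof}
  Let $U\subseteq2^{[m]}$ be a thin up-set and let $u$ be the density
  of its layer $U^{(r)}$. We first show that $u\le\alpha+o(1)$. Take
  $\Lambda$ and $r_0$ from Lemma \ref{lem:cross}.

  For every $s$, membership of a set in a segment is determined by its
  intersection with $[s]$, except for at most one value of this
  intersection. Therefore, when $j/m\to p$, the density of the $j$-th
  layer of a segment differs by $o(1)$ from the probability of the
  segment when elements are chosen independently with probability $p$.
  The error is uniform over all segments. For $\Lambda^*$ this
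  probability tends to $\sum_{t\ge1}p^2(pq)^{t-1}=p^2/(1-pq)$. This
  settles the pairs with $r\le r_0$, for which
  $|U^{(r)}|\le|\Lambda^{(r)}|\le|(\Lambda^*)^{(r)}|$.

  Consider a subsequence with $r>r_0$. Then $p=\frac12$, so
  $\alpha=\max\{\frac1b,\frac13\}$, and $\mu(P_{k,n})\ge\frac12$. By
  (\ref{eq:down}),
  \[
    2^{-m}\sum_{j\ge r}(2j-m)\binom mj=\beta(k,n)\,\mu(P_{k,n})\to b,
  \]
  where Lemma \ref{lem:beta} is used if $b$ is finite. The terms with
  $j>m/2+m^{2/3}$ contribute $o(1)$. So the sum $\gamma$ of the
  remaining terms also tends to $b$. For the remaining $j$, the $j$-th
  layer of $\Lambda$ has density $\mu(\Lambda)+o(1)$, and that of $U$
  has density at least $u$. Keeping only these $j$ in (\ref{eq:cross})
  gives $3\mu(\Lambda)+\gamma(u-\mu(\Lambda)-o(1))<1$. Hence
  \[
    u\le3\mu(\Lambda)\cdot\frac13+
    \bigl(1-3\mu(\Lambda)\bigr)\cdot\frac1\gamma+o(1)\le\alpha+o(1),
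  \]
  because $0\le3\mu(\Lambda)<1$.

  Thus $d(k,n)\le(\alpha+o(1))\binom{n-1}{k-1}$. For fixed $i$ the
  pairs $(k,n-i)$ have the same type. Applying (\ref{eq:rec}) a fixed
  number $s$ of times, we get
  \[
    g(k,n)\le(\alpha+o(1))\sum_{i<s}\binom{n-1-i}{k-1}+\binom{n-s}k
    \le(\alpha+q^s+o(1))\binom nk .
  \]
  Since $s$ is arbitrary, the lemma follows. \qed
\end{proof}

\subsection{Removing a Component of Triples}
To reach the constant $\frac12$, several elements must be removed at
once. They will form a component of an auxiliary family of triples. We
use two published facts: three triples with a common element form an
FC-family (Vaughan \cite{vaughan}), and $\FC(3,n)=\lfloor n/2\rfloor+1$
for $n\ge4$ (Pulaj \cite{pulaj3}).

A \emph{chain} is a sequence of triples in which consecutive ones
intersect. The \emph{component} of an element $v$ in a family of
triples consists of $v$ and all elements joined to it by a chain.

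\begin{lemma}
  \label{lem:triples}
  Let $Q$ be the component of $v$ in a non-FC family of triples. Then
  $Q$ contains at most $|Q|/2$ of the triples, each element of $Q-v$ is
  joined to $v$ by a chain of at most eight triples, and $|Q|\le5^8$.
\end{lemma}
\begin{proof}
  The first claim is trivial for $|Q|\le3$ and is Pulaj's theorem
  otherwise. In a shortest chain joining two elements, nonconsecutive
  triples are disjoint. Suppose that it has $l\ge9$ triples and that
  $e$ consecutive pairs share two elements. Its union has $2l+1-e$
  elements, so $e\le1$ by Pulaj's theorem. Then five consecutive
  triples form a copy of the FC-family of Example \ref{ex:path}, a
  contradiction. By Vaughan's theorem each element shares a triple with
  at most four others, which gives the last claim. \qed
\end{proof}

\begin{lemma}
  \label{lem:step}
  Let $D$ be a $Z$-free down-set with $\partial_wD<h|D|$, and let
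  $x\notin Z$ have $w(x)\ge h$. Then the slice $D^1$ along $x$ is
  $(Z+x)$-free and $\partial_wD^1<2h|D^1|$.
\end{lemma}
\begin{proof}
  Freeness is immediate. The inequality follows from
  \[
    \partial_wD^1+h(|D^0|-|D^1|)\le\partial_wD<h(|D^0|+|D^1|)
  \]
  after cancelling $h|D^0|$. \qed
\end{proof}

\begin{lemma}
  \label{lem:component}
  There are absolute constants $N$ and $C_1$ with the following
  property. If $n\ge Nk$, then for some $s$ with
  $1\le s\le\min\{5^8,n-k\}$,
  \[
    g(k,n)\le g(k,n-s)+\frac s2\binom{n-3}{k-3}+C_1\binom{n-4}{k-4} .
  \]
\end{lemma}
\begin{proof}
  Put $\lambda=2^8$, $\kappa=5\lambda+1$ and $M=\binom{n-4}{k-4}$, and
  let $c=c(2\lambda)$ be given by Lemma \ref{lem:junta}. Choose $N>5^8$
  so large that, whenever $n\ge Nk$ and $m\ge n-c-3$, we have
  $m\ge\kappa+k$ and the subsets of $[m]$ of size less than $k$ have
  density at most $2^{-\kappa}$. By Chernoff's bound, $N$ can be chosen
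  independently of $k$. In all uses of Lemma \ref{lem:kk} below we then
  have $\delta\le2^{-\kappa}$.

  Let $F$ be a non-FC family of $g(k,n)$ subsets of size $k$ of
  $V=[n]$. Take an obstruction $w,(D_i)$, scaled so that the least
  weight is $w(v)=1$. Then $\partial D\le\partial_wD$ for every $D$.
  Applying Lemma \ref{lem:step} to the down-set of the lighter of two
  elements $z,x$, we get a $\{z,x\}$-free down-set $D_{zx}$ with
  \begin{equation}
    \label{eq:pair}
    \partial_wD_{zx}<2\min\{w(z),w(x)\}\,|D_{zx}| .
  \end{equation}

  \smallskip
  First we select the triples. Call a triple $Z$ \emph{rich} if it is
  contained in at least $\kappa M$ members of $F$. By Lemma
  \ref{lem:kk}(2), every $Z$-free down-set $E$ then has density at most
  $2^{1-\kappa}=2^{-5\lambda}$. By the edge-isoperimetric theorem,
  \begin{equation}
    \label{eq:rich}
    \partial_wE\ge5\lambda|E| .
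  \end{equation}
  Let $T$ be the family of rich triples that have an element of weight
  at most $\lambda$. Let $Z=\{z,x,y\}\in T$ with
  $w(z)\le w(x)\le w(y)$. If $w(y)\ge2w(z)$, then (\ref{eq:pair}) and
  Lemma \ref{lem:step} give a $Z$-free down-set $E$ with
  $\partial_wE<4\lambda|E|$, contrary to (\ref{eq:rich}). So the
  weights within $Z$ differ by a factor less than two, and
  $w(Z)<5\lambda$.

  \smallskip
  Next we show that $T$ is non-FC. Let $z\in Z\in T$, and delete from
  $D_z$ all supersets of $Z-z$. The deleted sets are $S\cup(Z-z)$,
  where $S$ ranges over a $Z$-free down-set $E$. By (\ref{eq:down}),
  \[
    \partial_wD_z-w(z)|D_z|=\sum_{S\in D_z}\bigl(w(V)-2w(S+z)\bigr),
  \]
  and the deleted sets contribute $\partial_wE-w(Z)|E|$ to this sum.
  This contribution is nonnegative by (\ref{eq:rich}). Hence the sum is
  still negative for the smaller down-set. Doing this successively for
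  all $z\in Z\in T$ produces an obstruction for $T$.

  Let $Q$ be the component of $v$ in $T$, and put $s=|Q|$. By Lemma
  \ref{lem:triples}, $s\le5^8\le n-k$ and all weights in $Q$ are at
  most $2^8=\lambda$. So every rich triple that meets $Q$ belongs to
  $T$ and lies in $Q$. There are at most $s/2$ such triples, and at
  most $\frac s2\binom{n-3}{k-3}$ members of $F$ contain one of them.

  \smallskip
  Finally we count the other members that meet $Q$. Fix $z\in Q$. Lemma
  \ref{lem:junta} applied to $D_z$ gives a set $J_z$ of at most $c$
  elements. The slice at $\emptyset$ along $J_z$ has density at least
  $\frac9{10}>\frac78+2^{-\kappa}$ and is disjoint from $F/z$. By Lemma
  \ref{lem:kk}(1) with the parameter $3$, at most $M$ members of $F$
  contain $z$ and avoid $J_z$. For $x\in J_z$, Lemma \ref{lem:junta}
  applied to $D_{zx}$ gives a set $J_{zx}$ of at most $c$ elements. By
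  Lemma \ref{lem:kk}(1) with the parameter $2$, at most $M$ members
  contain $z$ and $x$ and avoid $J_{zx}$. Every remaining member
  through $z$ contains one of at most $c^2$ triples $\{z,x,y\}$ with
  $x\in J_z$ and $y\in J_{zx}$. Each of these triples that is not rich
  is in fewer than $\kappa M$ members.

  At most $g(k,n-s)$ members avoid $Q$. So the lemma holds with
  $C_1=5^8(1+c+c^2\kappa)$. \qed
\end{proof}

\begin{lemma}
  \label{lem:sparse}
  There is an absolute constant $C_2$ such that
  $g(k,n)\le\frac12\binom{n-2}{k-2}+C_2\binom{n-3}{k-3}$ for all
  $n\ge k\ge4$.
\end{lemma}
\begin{proof}
  Put $C_2=\max\{3N^3,\ C_1+5^{16}\}$ and use induction on $n$. If
  $n<Nk$, then $\binom nk\le3N^3\binom{n-3}{k-3}$, since
  $k(k-1)(k-2)\ge k^3/3$. Otherwise take $s$ from Lemma
  \ref{lem:component} and put $M=\binom{n-4}{k-4}$. Pascal's identity
  gives
  \begin{align*}
    \binom{n-2}{k-2}-\binom{n-s-2}{k-2}
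      &=\sum_{j<s}\binom{n-3-j}{k-3}\ge s\binom{n-3}{k-3}-s^2M,\\
    \binom{n-3}{k-3}-\binom{n-s-3}{k-3}&\ge M .
  \end{align*}
  So the claimed bounds for $n$ and for $n-s$ differ by at least
  $\frac s2\binom{n-3}{k-3}+C_1M$, and Lemma \ref{lem:component}
  completes the induction. \qed
\end{proof}

\section{FC-families obtained}
\label{sec:fc}
We can now combine the lemmas into the main result. Recall that
$\beta(k,n)$ is the explicit ratio (\ref{eq:beta}).

\begin{theorem}
  \label{thm:main}
  Let $n\ge k\ge4$.
  \begin{enumerate}
  \item $\FC(k,n)$ exists if and only if $\beta(k,n)\ge1$, that is, if
    and only if $n\ge n_0(k)$. As $k\to\infty$,
    $n_0(k)=2k-(1+o(1))\sqrt{2k\ln k}$.
  \item For all $n\ge n_0(k)$,
    \[
      \frac12\binom{n-2}{k-2}<\FC(k,n)<4\binom{n-2}{k-2} .
    \]
    Neither constant can be improved for all such pairs at once.
  \item There is a constant $C$, independent of $k$ and $n$, such that
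    for all $n\ge n_0(k)$,
    \[
      \FC(k,n)\le\Bigl(\frac12+C\,\frac kn\Bigr)\binom{n-2}{k-2} .
    \]
    In particular, $\FC(k,n)\sim\frac12\binom{n-2}{k-2}$ whenever
    $k/n\to0$.
  \item Let $n\to\infty$ with $n\ge n_0(k)$, $k/n\to p>0$ and
    $\beta(k,n)\to b\in[1,\infty]$, and put $q=1-p$. Then
    \[
      \max\Bigl\{\frac1b,\frac{p^2}{1+q^2}\Bigr\}-o(1)
      \le\frac{\FC(k,n)}{\binom nk}\le
      \max\Bigl\{\frac1b,\frac{p^2}{1-pq}\Bigr\}+o(1).
    \]
  \item If $k\to\infty$ and $1\le\beta(k,n)\le3$, then
    $\FC(k,n)\sim2^{n+1}/n$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Part 1 follows from Lemmas \ref{lem:complete} and \ref{lem:beta}. In
  the other parts $\FC(k,n)=g(k,n)+1$.

  The lower bound in part 2 is Lemma \ref{lem:blocks}. For $n\le2k-2$
  we have $n(n-1)<4k(k-1)$, so
  $\FC(k,n)\le\binom nk<4\binom{n-2}{k-2}$. For $n\ge2k-1$,
  (\ref{eq:rec}) and Lemma \ref{lem:explicit} give
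  $\FC(k,n)\le\FC(k,n-1)+\frac32\binom{n-3}{k-3}$. Starting from
  $n=2k-2$, we obtain
  \[
    \FC(k,n)<\frac32\binom{n-2}{k-2}+\frac52\binom{2k-4}{k-2}
    \le4\binom{n-2}{k-2}\qquad(n\ge2k-2).
  \]

  Part 3 follows from Lemma \ref{lem:sparse}, as
  $1\le\binom{n-3}{k-3}\le\frac kn\binom{n-2}{k-2}$. It also shows that
  the constant $\frac12$ in part 2 is optimal.

  Part 4 combines Lemmas \ref{lem:blocks}, \ref{lem:window} and
  \ref{lem:dense}. By Lemma \ref{lem:beta}, the pairs $(k,n_0(k))$ have
  type $(\frac12,1)$. For them part 4 gives
  $\FC(k,n)\sim\binom nk\sim4\binom{n-2}{k-2}$, so the constant $4$ is
  optimal too.

  For part 5 it suffices to consider subsequences along which
  $\beta(k,n)$ tends to some $b\in[1,3]$. Then $p=\frac12$ and both
  maxima in part 4 equal $1/b$. By Lemma \ref{lem:beta},
  \[
    \FC(k,n)\sim\frac{\binom nk}{\beta(k,n)}
    =\frac{n\,|P_{k,n}|}{k(k-1)}\sim\frac{2^{n+1}}n ,
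  \]
  as claimed. \qed
\end{proof}

Consecutive values of $\beta(k,n)$ in the window of part 5 have ratio
tending to one, so the number of values of $n$ in it tends to infinity
with $k$.

Removing one element at a time also works for families that are not
uniform.

\begin{theorem}
  \label{thm:third}
  Let $n\ge2$. Every family of at least $2^n/3$ subsets of $[n]$ is an
  FC-family. In particular, if it is union-closed, it satisfies
  Frankl's conjecture.
\end{theorem}
\begin{proof}
  Let $F\subseteq2^{[n]}$ be non-FC. By Proposition \ref{prop:thin} and
  Lemma \ref{lem:segment}, a non-FC family on $m+1$ elements has an
  element that is in fewer than $2^m/3$ members, and so in none if
  $m\le1$. Remove such an element together with the members containing
  it, and repeat. Only the empty set can remain. Therefore
  $|F|\le1+\sum_{m=2}^{n-1}2^m/3=(2^n-1)/3$. \qed
\end{proof}

\section{Conclusions and further work}
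\label{sec:conclusions}
For all $n\ge k\ge4$ we have decided whether $\FC(k,n)$ exists, and
placed it between two optimal constant multiples of
$\binom{n-2}{k-2}$. No new computer search is needed. The only
computer-assisted input consists of the published results on triples.
They are used for part 3 of Theorem \ref{thm:main}, and through it for
the optimality of the constant $\frac12$.

Several questions remain. When $k/n\to p>0$ and $b>3$, the two bounds
in part 4 differ by a factor less than two, and the asymptotic value of
$\FC(k,n)$ is not determined. The constant $C$ in part 3 comes from
Friedgut's theorem and is very large. Finally, the construction of
Lemma \ref{lem:blocks}, taken with sets of all sizes, gives non-FC
families of density tending to $\frac15$. The best asymptotic constant
in Theorem \ref{thm:third} thus lies between $\frac15$ and $\frac13$,
and it would be interesting to find it.

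\end{document}
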